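# Minimax Imputation of Smooth Low-Dimensional Covariates from Logarithmically Many Recorded Values per Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

Donor-based imputation needs subjects whose records overlap, and these become rare when there are many covariates and each subject has an individual missing pattern. We show that large overlaps are unnecessary under a nonlinear low-dimensional structure. Suppose that the $p$ covariates of $n$ subjects are unknown $s$-smooth functions ($s\ge1$) of an unobserved $d$-dimensional variable, which has a density bounded above and below on a cube and is stably determined by the full covariate vector. Values are recorded independently, with noise of level $\sigma\in[0,1]$. The recording probabilities are unknown, lie between $q$ and a constant multiple of $q$, and may depend on the true covariates and the responses. We construct a method that is tuned with the model constants and runs in polynomial time when the dimension, smoothness and regularity constants are fixed. If $qp\ge C\log n$, then with high probability it recovers all $np$ values with error at most a constant times
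$$\sigma\sqrt{\frac{\log np}{qp}}+\Big(\frac{\sigma^2\log np}{qn}\Big)^{s/(2s+d)}+\Big(\frac{\log np}{qn}\Big)^{s/d}.$$
For $q\le1/2$ this rate, truncated at one, is minimax including its logarithms, and order $\log n$ recorded values per subject are necessary.

**Keywords**: individual-specific missing covariates, imputation, missing not at random, nonlinear factor model, minimax rate

## 1 Introduction

Biomarker studies can involve many more measurements than any one patient receives. Complete-case analysis may then have no data to use. Lin et al. [1] studied regression with such individual-specific patterns. Zhan, Li and Zhang [2] proposed projective resampling imputation mean estimation (PRIME), with two aims: to work without complete cases, and to overcome the curse of dimensionality. PRIME fills in a value by averaging over donors, which it compares with the recipient along random directions. However, a donor must have recorded the missing covariate and everything that the recipient has recorded. With many covariates and scattered missingness, there is usually no such subject. The theory in [2] also gives no rate of convergence.

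Random projections are known to preserve low-dimensional structure when one projection is applied to every subject [3, 4, 5]. A missing pattern is itself a random projection, but it differs between subjects, so the projected records cannot be compared directly. We ask how accurately the covariates can be recovered from these projections alone.

The closest work concerns matrix estimation. For square matrices under uniform sampling, spectral methods [6, 7] have mean squared error of order $(qn)^{-2s/(2s+d)}$. They use one global low-rank approximation, whose rank is limited by the number of values recorded per subject. The nearest-neighbour guarantee of Li et al. [8] needs $q\gg p^{-1/2}$, so that records overlap. Borgs et al. [9] go below this level for kernels of approximately finite rank. Eriksson et al. [10] recover unions of subspaces from polylogarithmically many values per subject when $n$ grows faster than any power of $p$. Feng [11] gives entrywise bounds for nonlinear factor models that are completely or almost completely observed. To our knowledge, the minimax rate was not known for sparse records, even when values are missing completely at random.

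We determine this rate under the assumptions of Section 3 and attain it by *successive projection and local imputation of covariate entries* (SPLICE). The result has three main features. First, order $\log n$ recorded values per subject suffice, which is the order needed just to ensure that no record is empty. Second, the error is controlled at every entry, for every smoothness $s\ge1$. Up to constants, it is the error incurred when the covariate functions are known plus the error incurred when the latent variables are known. Third, the data may be missing not at random. The recording probabilities need no model, provided that they are comparable and the recording events are conditionally independent.

Several ingredients are borrowed: local low-rank approximation [11, 12], least squares under a factorization-norm constraint [13, 14], barycentric spanners [15], and local polynomial reproduction [16]. Kelner et al. [17] alternate partial completion with a repair step for low-rank matrices. Our contribution is an iteration for nonlinear data that halves the largest entrywise error in each round until it reaches the statistical limit.

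Section 2 describes the method and Section 3 states its properties. Section 4 works through three scenarios, and Section 5 concludes. All proofs are in the Appendix.

## 2 Successive projection and local imputation of covariate entries (SPLICE)

### 2.1 Model and imputation by SPLICE

For $i=1,\dots,n$, let
$$Y_i=X_i^\top\beta+\varepsilon_i,\qquad X_i=f(U_i)=(f_1(U_i),\dots,f_p(U_i))^\top, \tag{1}$$
where $U_i\in[0,1]^d$ is unobserved and $f$ is unknown. We observe $Y_i$, the set $A_i$ of available covariates, and $W_{ij}=X_{ij}+\xi_{ij}$ for $j\in A_i$. The noise $\xi_{ij}$ has level $\sigma$, and $\sigma=0$ means exact recording, as in [2]. Each value is recorded with probability of order $q$. Put
$$B=qp,\qquad N=qn,\qquad \Lambda=\log(np).$$
Thus $B$ and $N$ are the orders of the numbers of recorded values per subject and per covariate. The target accuracy is
$$r_n=\sigma\sqrt{\Lambda/B}+(\sigma^2\Lambda/N)^{s/(2s+d)}+(\Lambda/N)^{s/d}. \tag{2}$$

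On $\mathbb R^p$ we use the normalized inner product $\langle x,y\rangle=p^{-1}\sum_jx_jy_j$ and its norm $\|x\|$. Tensors carry the induced norm, so
$$\Big\|\sum_lw_lv_l^{\otimes a}\Big\|^2=\sum_{l,l'}w_lw_{l'}\langle v_l,v_{l'}\rangle^a.$$
We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, $\|\cdot\|_F$ for the usual Frobenius norm, and $|\cdot|$ for the maximum norm on $\mathbb R^d$. The factorization norm $\gamma_2(M)$ is the least value of $\max_i|a_i|_2\max_j|b_j|_2$ over representations $M_{ij}=a_i^\top b_j$, where $|\cdot|_2$ is the Euclidean norm. It satisfies $\gamma_2(M)\ge\|M\|_\infty$, and an upper bound on it is a semidefinite constraint [13].

Let $\ell=\lceil s\rceil-1$ and $g=4d\ell^2+1$. The constants $\eta,k,C_1,C_2,C_3$ below are chosen in the Appendix.

**Algorithm 1 (SPLICE).** Assign each $j\in A_i$ to $A_i'$ or $A_i''$ by a fair coin, and divide the subjects into two fixed halves. Set every $\hat X_i=0$ and call every subject active. For $t=1,\frac12,\frac14,\dots$, as long as $t\ge C_1r_n$, put
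$$\delta=\eta t,\quad h=1/\lceil\delta^{-1/s}\rceil,\quad m=\lceil C_2h^{-d}(1+\sigma^2/t^2)\Lambda/q\rceil,\quad \nu=qmh^d.$$
Take the next two batches $I,J$ of $m$ active subjects from the first half, and perform the following round.

1. *Local completion.* For each $i\in I$, let $G_i=\{l\in I:\|\hat X_l-\hat X_i\|_\infty\le dKh+2t\}$. Find a matrix $L$ whose rows $L_l$, $l\in G_i$, lie in the span of at most $k$ of the vectors $\hat X_l$, $l\in G_i$, and satisfy $\|L_l-\hat X_l\|_\infty\le5kt$. Then minimize, to within $t^2$,
$$\sum_{l\in G_i}\sum_{j\in A_l}(W_{lj}-M_{lj})^2\quad\text{subject to}\quad\gamma_2(M-L)\le14k^2t. \tag{3}$$
Let $\mathcal R$ be the set of rows of all the solutions.

2. *Dictionary.* Let $\mathcal D$ consist of all sums $\sum_{e=1}^{g^d}a_ev_e$ with $v_e\in\mathcal R$ and $a_e\in\delta\mathbb Z\cap[-2,2]$.

3. *Matching.* For each active $i\notin I$, let $z_i$ minimize $\sum_{j\in A_i'}(W_{ij}-z_j)^2$ over those $z\in\mathcal D$ with $\|z-\hat X_i\|_\infty\le60k^2t$.

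4. *Pooling.* For each active $i\notin I\cup J$ and each $j$, find weights $w_l$ on $\{l\in J:j\in A_l'',\ \|z_l-z_i\|\le C_3h\}$ such that
$$\sum_lw_l=1,\quad\sum_l|w_l|\le3,\quad\sum_lw_l^2\le\frac{C_3}{\nu},\quad\Big\|\sum_lw_l(z_l-z_i)^{\otimes a}\Big\|\le C_3\delta\ \ (1\le a\le\ell). \tag{4}$$
Replace $\hat X_{ij}$ by $\sum_lw_lW_{lj}$. Then retire $I$ and $J$.

Keep the final estimates for the second half, and run the procedure again with the halves exchanged.

Here $K$ is the constant in the assumptions of Section 3. Choices among solutions follow a fixed rule. If a search fails, we omit the group in Step 1, put $z_i=\hat X_i$ in Step 3, or leave the entry unchanged in Step 4.

Each step repairs a weakness of the preceding one. Step 1 reduces the error from $t$ to $\eta t$, but only on average over subjects and covariates. Steps 2 and 3 extend this accuracy to every subject, still on average over covariates. Step 4 extends it to every covariate. Donors are compared through the completed vectors $z_l$, so a donor need not share any recorded covariate with the recipient.

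### 2.2 Fitting and selection by sparse SPLICE

To estimate a sparse coefficient vector, we apply the lasso to the estimated covariates, as in the sparse version of PRIME:
$$\hat\beta\in\arg\min_b\ \frac1{2n}\sum_{i=1}^n(Y_i-\hat X_i^\top b)^2+\lambda_n\|b\|_1, \tag{5}$$
where $\|b\|_1=\sum_j|b_j|$.

## 3 Theoretical properties

Fix an integer $d\ge1$ and real numbers $s\ge1$ and $K\ge1$. The quantities $n\ge3$, $p$, $q\in(0,1]$ and $\sigma\in[0,1]$ may vary. We use the following assumptions.

**(A1)** The $U_i$ are independent, with a common density on $[0,1]^d$ lying between $1/K$ and $K$.

**(A2)** Each $f_j$ takes values in $[-1,1]$. Its partial derivatives up to order $\ell$ are bounded by $K$, and those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $K$.

**(A3)** $\|f(u)-f(u')\|\ge|u-u'|/K$ for all $u,u'\in[0,1]^d$.

**(A4)** Given $(U_l,Y_l)_{l\le n}$, the events $\{j\in A_i\}$ are independent, with probabilities $\pi_{ij}\in[q,Kq]$.

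**(A5)** The $\xi_{ij}$ are independent of each other and of $(U_l,Y_l,A_l)_{l\le n}$, and $Ee^{a\xi_{ij}}\le e^{a^2\sigma^2/2}$ for all real $a$.

**(A6)** The pairs $(U_i,\varepsilon_i)$ are i.i.d., $E(e^{a\varepsilon_i}\mid U_i)\le e^{a^2K^2/2}$ for all real $a$, and $\|\beta\|_1\le K$. The set $\mathcal I=\{j:\beta_j\ne0\}$ is nonempty. For some $\phi>0$, the matrix $\Sigma=EX_iX_i^\top$ satisfies $\phi^2\|v_{\mathcal I}\|_1^2\le|\mathcal I|\,v^\top\Sigma v$ whenever $\|v_{\mathcal I^c}\|_1\le3\|v_{\mathcal I}\|_1$.

Assumptions (A1) and (A2) are the usual design and smoothness conditions of nonparametric regression. No smoothness in the index $j$ is imposed. Assumption (A3) says that a change in the latent variable is visible in a positive fraction of the covariates. Some condition of this kind is needed: if a component of $U_i$ affects only one covariate, that covariate cannot be imputed. In (A4), the $\pi_{ij}$ are arbitrary unknown functions of the true covariates and responses. Assumption (A6) contains the compatibility condition for the lasso [18] and is used only in Theorem 3.

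**Theorem 1.** *Suppose that (A1)–(A5) hold. There are a constant $C_0$ and tuning constants, all depending only on $d,s,K$, such that if $B\ge C_0\log n$, then*
$$P\Big(\max_{i,j}|\hat X_{ij}-X_{ij}|\le C_1r_n\Big)\ge1-\frac1n.$$
*For fixed $d,s,K$, Algorithm 1 runs in polynomial time.*

**Theorem 2.** *Let $K\ge2\sqrt d$, $p\ge2d$ and $q\le1/2$. Take $U_i$ uniform, $\pi_{ij}=q$, $\xi_{ij}\sim N(0,\sigma^2)$, and responses independent of everything else. There are $c>0$ and $n_0$, depending only on $d$ and $s$, such that the following hold for $n\ge n_0$ and every estimator $\tilde X$. The suprema are over $f$ satisfying (A2) and (A3).*

*(i) If $B\ge\log n$, then $\sup_fP\{\|\tilde X-X\|_\infty\ge c\min(1,r_n)\}\ge1/4$.*

*(ii) $\sup_fE\|\tilde X-X\|_F^2/(np)\ge c\min(1,\bar r_n^2)$, where $\bar r_n$ is (2) with $\Lambda$ replaced by $1$.*

*(iii) If $B\le\frac14\log n$, then $\sup_fP\{\|\tilde X-X\|_\infty\ge1/4\}\ge1/4$.*

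Where both theorems apply, $\min(1,r_n)$ is therefore the minimax rate for the largest entrywise error. By (ii), averaging the error over entries can improve it only by logarithmic factors.

**Theorem 3.** *Suppose that (A1)–(A6) hold and $B\ge C_0\log n$. Let $\lambda_n=C_4(r_n+\sqrt{\Lambda/n})$, with $C_4=C_4(d,s,K)$ large enough. If $32|\mathcal I|\lambda_n\le\phi^2$, then with probability at least $1-2/n$,*
$$\|\hat\beta-\beta\|_1\le24|\mathcal I|\lambda_n/\phi^2.$$

## 4 Illustrative scenarios

The following are consequences of the theorems under (A1)–(A5). We report no numerical experiments.

### 4.1 Scenario 1: Almost empty records

Let $\sigma=0$, $p\asymp n^a$ with $0<a<1$, and $B=C_0\log n$. Two given subjects share a recorded covariate with probability $O(\log^2n/p)$. The expected number of PRIME donors for a missing value of subject $i$ is at most $n(Kq)^{|A_i|+1}$, which tends to zero when $|A_i|$ is of order $\log n$. Nevertheless, SPLICE recovers every entry with error $O\{(p/n)^{s/d}\}$.

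For comparison, the same number of recorded values would fill about $N$ complete records. The rate above is $(\log N/N)^{s/d}$, which is the rate for estimating a smooth manifold from $N$ fully observed points [19].

### 4.2 Scenario 2: Noisy records

Let $\sigma=1$ and $B\ge C_0\log n$. If $p=n$, then $r_n\asymp\{\log n/(qn)\}^{s/(2s+d)}$. Up to its logarithm, this is the root mean square rate of [7], now valid at every entry and with unknown recording probabilities.

If instead $N/\Lambda\ge(B/\Lambda)^{1+d/(2s)}$ and $B\ge\Lambda$, then $r_n\asymp\sqrt{\Lambda/B}$. Each subject is then imputed at the rate that would be possible if $f$ were known.

### 4.3 Scenario 3: Missingness depending on unobserved values

The simulations in [2] let missingness depend on the regression error. Assumption (A4) also lets it depend on the missing value itself. For example, if $Kq\le1$, it allows
$$\pi_{ij}=q\Big\{1+\frac{K-1}{1+\exp(a_jX_{ij}+b_j\varepsilon_i)}\Big\}$$
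with arbitrary unknown $a_j,b_j$. The lower bound of Theorem 2 already holds for $\pi_{ij}=q$, so such mechanisms cost at most a constant factor in the minimax rate.

## 5 Conclusions

Under (A1)–(A5), the two aims of PRIME can be achieved together. Imputation needs neither complete cases nor substantially overlapping records, and the exponents in its optimal error depend on the latent dimension rather than on $p$.

The result has limitations. The tuning uses $d,s,K,q,\sigma$, and the polynomial running time has a high degree, so the algorithm is not yet a practical one. Assumption (A4) excludes covariates that are always missing together in blocks, and the condition on $B$ requires $p$ to grow at least logarithmically in $n$. We do not claim that the rate for $\beta$ in Theorem 3 is optimal. Adaptive tuning and recording probabilities of very different sizes remain open.

## Appendix

The letters $C,c$ denote positive constants depending only on $d,s,K$. The tuning constants and an auxiliary constant $\theta$ are fixed in the order $C_3,\eta,\theta,k,C_2,C_1$. No constant written as $C$ or $c$ depends on $\eta,\theta,k,C_2,C_1$. An event is called *likely* if it fails with probability at most $(np)^{-5}$.

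### Auxiliary lemmas

The first two lemmas are known [15, 16]. We include their short proofs.

**Lemma 1.** *A matrix $M$ of rank at most $k$ has at most $k$ rows of which every row is a combination with coefficients in $[-1,1]$. Consequently, $\gamma_2(M)\le k\|M\|_\infty$.*

*Proof.* Among the bases of the row space that consist of rows, choose one of maximal volume. Cramer's rule bounds the coefficients by one. In the resulting factorization, $|a_i|_2\le\sqrt k$ and $|b_j|_2\le\sqrt k\|M\|_\infty$. ∎

**Lemma 2.** *Divide a cube $Q$ into $g^d$ equal subcubes, and let $\mu_e$ be a probability measure on subcube $e$. For each $u\in Q$ there are weights with $\sum_e|a_e|\le2$ and $\sum_ea_e\int P\,d\mu_e=P(u)$ for all polynomials $P$ of degree at most $\ell$.*

*Proof.* Rescale $Q$ to the unit cube. Markov's inequality for polynomials bounds each first partial derivative of $P$ by $2\ell^2\sup_Q|P|$. Hence $P$ oscillates by at most $\frac12\sup_Q|P|$ on each subcube, and $|P(u)|\le2\max_e|\int P\,d\mu_e|$. The functional $(\int P\,d\mu_e)_e\mapsto P(u)$ is therefore well defined and has norm at most $2$ for the maximum norm. Extend it by the Hahn–Banach theorem. ∎

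The next lemma lets us balance moments of the covariates in place of moments of the latent variable.

**Lemma 3.** *Let $u,u_l\in[0,1]^d$ with $|u_l-u|\le\rho$, and let $\sum_lw_l=1$ and $\sum_l|w_l|\le3$. Put*
$$S=\max_{1\le|\alpha|\le\ell}\Big|\sum_lw_l(u_l-u)^\alpha\Big|,\qquad T=\max_{1\le a\le\ell}\Big\|\sum_lw_l\{f(u_l)-f(u)\}^{\otimes a}\Big\|,$$
*where $|\alpha|$ is the degree of the multi-index $\alpha$, and $S=T=0$ if $\ell=0$. Then*
$$T\le C(S+\rho^s),\qquad\Big\|\sum_lw_lf(u_l)-f(u)\Big\|_\infty\le C(T+\rho^s).$$

*Proof.* By (A2),
$$f(u+v)-f(u)=\sum_{1\le|\alpha|\le\ell}f_\alpha v^\alpha+O(|v|^s) \tag{6}$$
in the norm $\|\cdot\|_\infty$, with $\|f_\alpha\|_\infty\le K$. This proves the lemma for $\ell=0$.

For $\ell\ge1$, let $F$ be the derivative of $f$ at $u$. Take tensor powers in (6). Since $|v|\le1$ and $\ell+1\ge s$, monomials of degree above $\ell$ can be absorbed in the remainder. Thus
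$$\{f(u+v)-f(u)\}^{\otimes a}=F^{\otimes a}v^{\otimes a}+\sum_{a<|\alpha|\le\ell}F_{a,\alpha}v^\alpha+O(|v|^s) \tag{7}$$
in the tensor norm, with $\|F_{a,\alpha}\|\le C$. Summing with the weights gives the bound on $T$.

By (A3), $\|Fv\|\ge|v|/K$ for all $v$ when $u$ is an interior point, and by continuity also when it is a boundary point. Hence $F^{\otimes a}$ has a left inverse of norm at most $C$. By (7), the weighted moments of $u_l-u$ of degree $a$ are bounded by $C$ times the sum of $T$, $\rho^s$ and the absolute values of the moments of degrees $a+1,\dots,\ell$. Downward induction on $a$ gives $S\le C(T+\rho^s)$. Substituting this in (6) proves the second bound. ∎

In the next two lemmas we condition on $(U_l,Y_l)_{l\le n}$ and write $O_{ij}=1(j\in A_i)$.

**Lemma 4.** *Let $H$ be a fixed set of subjects and $R$ a fixed $|H|\times p$ matrix with $\|R\|_\infty\le t$. Suppose that $p\ge\Lambda$ and $\omega=1/B+1/(q|H|)\le1$. It is likely that, for all $\gamma$ and all $\Delta$ with $\gamma_2(\Delta)\le\gamma$,*
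$$\Big|\sum_{i\in H}\sum_j\big[O_{ij}\{\Delta_{ij}^2-2\Delta_{ij}(R_{ij}+\xi_{ij})\}-\pi_{ij}\{\Delta_{ij}^2-2\Delta_{ij}R_{ij}\}\big]\Big|\le C\gamma(\gamma+t+\sigma)\,q|H|p\sqrt\omega.$$

*Proof.* The sum equals $\sum\Delta_{ij}^2F_{ij}-2\sum\Delta_{ij}F'_{ij}$, where
$$F_{ij}=O_{ij}-\pi_{ij},\qquad F'_{ij}=O_{ij}(R_{ij}+\xi_{ij})-\pi_{ij}R_{ij}.$$
Tensoring the factors of $\Delta$ shows that $(\Delta_{ij}^2)$ has factorization norm at most $\gamma^2$. Grothendieck's inequality [20, Theorem 3.5.1] states that, for any two matrices,
$$\Big|\sum M_{ij}F_{ij}\Big|\le2\gamma_2(M)\max_{x,y}x^\top Fy,$$
where $x,y$ range over sign vectors.

For integers $a\ge2$ we have $EO_{ij}^a\le Kq$ and $E|O_{ij}(R_{ij}+\xi_{ij})|^a\le Kq\,a!\{C(t+\sigma)\}^a$. By Bernstein's inequality, each of $x^\top Fy$ and $x^\top F'y/(t+\sigma)$ exceeds $C(\sqrt{q|H|p\,\zeta}+\zeta)$ with probability at most $e^{-\zeta}$. Take $\zeta=7(|H|+p)=7q|H|p\,\omega$, and use a union bound over the $2^{|H|+p}$ pairs of sign vectors. ∎

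**Lemma 5.** *Fix a subject $i$ and a set $\mathcal E$ of vectors with $\log|\mathcal E|\le C\Lambda$ and $\|z-X_i\|_\infty\le b$ for all $z\in\mathcal E$. It is likely that, for all $z,z^*\in\mathcal E$ with $\sum_{j\in A_i'}(W_{ij}-z_j)^2\le\sum_{j\in A_i'}(W_{ij}-z^*_j)^2$,*
$$\|z-X_i\|^2\le12K\|z^*-X_i\|^2+C(b^2+\sigma^2)\Lambda/B.$$

*Proof.* Put $v=z-X_i$ and $V=\sum_{j\in A_i'}v_j^2$. Then $B\|v\|^2/2\le EV\le KB\|v\|^2/2$. Apply Bernstein's inequality to $V$, and the sub-Gaussian tail bound to the noise given $A_i'$. After a union bound, it is likely that for all $z\in\mathcal E$,
$$\tfrac12EV-Cb^2\Lambda\le V\le2EV+Cb^2\Lambda,\qquad\Big|2\sum_{j\in A_i'}v_j\xi_{ij}\Big|\le\tfrac12V+C\sigma^2\Lambda.$$
After subtracting $\sum_{j\in A_i'}\xi_{ij}^2$, the criterion therefore lies between $\frac18B\|v\|^2-C(b^2+\sigma^2)\Lambda$ and $\frac32KB\|v\|^2+C(b^2+\sigma^2)\Lambda$. Use the lower bound for $z$ and the upper bound for $z^*$. ∎

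### Proof of Theorem 1

If no round is run, the error is at most $1<C_1r_n$. Otherwise, we show that each round reduces the bound $\|\hat X_i-X_i\|_\infty\le t$ for active subjects to $t/2$. This bound holds initially with $t=1$.

*Sample sizes.* We take $\eta\le1$, so that
$$h^s\le\delta\le2h,\qquad h\ge\delta^{1/s}/2.$$
Summing a geometric series and using (2), the total size of all batches is at most $CC_2(\eta C_1)^{-d/s}n$. For large $C_1$, the batches therefore fit in one half of the sample.

Next, $t\ge C_1r_n$ gives $\sigma^2\Lambda/t^2\le B/C_1^2$. Take $C_0=4C_2$. If $p\le n$, then $B\ge2C_2\Lambda$. If $p>n$, then $C_1r_n\le1$ gives $B>N\ge C_1^{d/s}\Lambda$. In both cases, for large $C_1$,
$$\min(B,\nu)\ge C_2(1+\sigma^2/t^2)\Lambda. \tag{8}$$
We also take $C_1\ge1/\eta$, so that $\delta\ge r_n\ge n^{-s/d}$. Hence $|\mathcal D|\le(5n^2/\delta)^{g^d}\le n^C$.

*Likely events.* Partition $[0,1]^d$ into cubes $Q$ of side $h$, and each cube into $g^d$ subcubes. Put $\kappa=K(dK+8/\eta)$, and let $H_Q$ be the set of $l\in I$ with $U_l$ within distance $\kappa h$ of $Q$.

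Let $1/\theta$ be an integer. On each cube of a finer partition, of side $\theta h$, replace $f$ by its Taylor polynomial of degree $\ell$. Let $X_l^\circ$ be the value of this approximation at $U_l$, and put $R=X-X^\circ$. For small $\theta$,
$$\|R\|_\infty\le C\theta\delta\le t.$$
The rows $X_l^\circ$, $l\in H_Q$, span a space of dimension at most
$$k=\binom{\ell+d}{d}\Big\lceil\frac{2\kappa+1}\theta+2\Big\rceil^d.$$

For large $C_2$, each instance of the following events is likely.

- (a) A subcube contains at least $m(h/g)^d/(2K)$ latent points from $I$, and likewise from $J$. Also, $|H_Q|\le2K(2\kappa+1)^dmh^d$.
- (b) If a subcube satisfies (a), it contains the latent points of at least $c\nu$ subjects $l\in J$ with $j\in A_l''$.
- (c) If the subcubes of $Q$ satisfy (a), the conclusion of Lemma 4 holds for $H_Q$ and $R$.
- (d) For an active $i\notin I$, the conclusion of Lemma 5 holds for $\mathcal E=\{z\in\mathcal D:\|z-X_i\|_\infty\le61k^2t\}$.
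- (e) If weights are found for $(i,j)$ in Step 4, then $|\sum_lw_l\xi_{lj}|\le C\sigma\sqrt{\Lambda/\nu}$.

Events (a) and (b) follow from Chernoff's inequality and (8). For (c), the set $H_Q$ and the matrix $R$ depend only on the latent points, and (8) gives the conditions of Lemma 4.

For (d), each current estimate depends only on the subject's own values on $A_i'$ and on the data of retired subjects. Thus $\mathcal D$ depends only on batch $I$ and earlier batches. Given all $(U_l,Y_l)$, it is independent of the data of subject $i$.

For (e), condition on all $(U_l,Y_l)$, all sets $A_l',A_l''$, and all noise except the $\xi_{lj}$ with $l\in J$ and $j\in A_l''$. The weights are then fixed, because these remaining noise variables have not yet been used. Now apply (A5).

A round involves at most $7np$ such instances, and the two runs together have at most $n/2$ rounds. All the events therefore hold with probability at least $1-1/n$. The rest of the argument is deterministic.

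*Local completion.* Fix $Q$ and a subject $i\in I$ with $U_i\in Q$. Each $f_j$ is $dK$-Lipschitz, so $G_i$ contains every $l\in I$ with $U_l\in Q$. Conversely, for $l\in G_i$, (A3) gives
$$|U_l-U_i|\le K(dKh+4t)\le\kappa h.$$
Hence $G_i\subseteq H_Q$. In this part, all matrices are restricted to the rows in $G_i$.

Apply Lemma 1 to $X^\circ$, and replace the chosen rows by their current estimates. Since $\|\hat X-X^\circ\|_\infty\le2t$, the resulting matrix is within $2kt+2t\le4kt$ of $\hat X$ in every entry. So the search for $L$ succeeds.

For any $L$ that is found, $X^\circ-L$ has rank at most $2k$ and entries bounded by $7kt$. By Lemma 1, $X^\circ$ is feasible in (3). If $M$ is the computed solution and $\Delta=M-X^\circ$, then
$$\gamma_2(\Delta)\le28k^2t,\qquad\|M-X\|_\infty\le29k^2t. \tag{9}$$

Comparing $M$ with $X^\circ$ in (3) gives
$$\sum O_{lj}\{\Delta_{lj}^2-2\Delta_{lj}(R_{lj}+\xi_{lj})\}\le t^2.$$
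Extend $\Delta$ to $H_Q$ by zero rows, which does not change $\gamma_2(\Delta)$, and use (c). That event is uniform in $\Delta$, so it does not matter that $G_i$ and $L$ depend on the data. Since $\Delta_{lj}^2-2\Delta_{lj}R_{lj}=(M_{lj}-X_{lj})^2-R_{lj}^2$, we obtain
$$q\|M-X\|_F^2\le Kq\|R\|_F^2+Ck^4t(t+\sigma)\,q|H_Q|p\sqrt\omega+t^2.$$

By (a) and (8), $(t+\sigma)\sqrt\omega\le Ct/\sqrt{C_2}$. Also by (a), each subcube of $Q$ contains at least $|H_Q|/\Gamma$ subjects of $G_i$, where $\Gamma=4K^2g^d(2\kappa+1)^d$. The average of $\|M_l-X_l\|^2$ over these subjects is therefore at most
$$C\Gamma\theta^2\delta^2+C\Gamma k^4t^2/\sqrt{C_2}+t^2/C_2.$$
The constant $\Gamma$ does not depend on $\theta$. Choosing $\theta$ small and then $C_2$ large makes this expression at most $\delta^2$. Together with (9), this shows that each subcube $e$ has a subject $l_e$ and a vector $v_e\in\mathcal R$ with
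$$\|v_e-X_{l_e}\|\le\delta,\qquad\|v_e-X_{l_e}\|_\infty\le29k^2t. \tag{10}$$

*Matching.* Let $i\notin I$ be active, with $U_i\in Q$. Apply Lemma 2 at $U_i$ to the point masses at the $U_{l_e}$. By (6), $\|\sum_ea_eX_{l_e}-X_i\|_\infty\le Ch^s$.

Round each $a_e$ towards zero to $a_e'\in\delta\mathbb Z$. This changes each coordinate of the sum by at most $g^d\delta$, and $\sum_e|a_e'|\le2$. By (10), the vector $z^*=\sum_ea_e'v_e\in\mathcal D$ satisfies, for small $\eta$,
$$\|z^*-X_i\|\le C\delta,\qquad\|z^*-X_i\|_\infty\le58k^2t+C\delta\le59k^2t.$$
Thus $z^*$ is admissible in Step 3. Every admissible vector belongs to the set $\mathcal E$ in (d). Hence, by (8) and for large $C_2$,
$$\|z_i-X_i\|^2\le C\delta^2+C(k^4t^2+\sigma^2)\Lambda/B\le C\delta^2. \tag{11}$$
The last constant does not depend on $\eta$, $k$ or $C_3$.

*Pooling.* Fix an active $i\notin I\cup J$, with $U_i\in Q$, and a covariate $j$. We first show that (4) is feasible. If $l\in J$ and $U_l\in Q$, then (11) gives $\|z_l-z_i\|\le dKh+C\delta\le Ch$.

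Let $\mu_e$ be the empirical measure of the latent points in subcube $e$ of those $l\in J$ with $j\in A_l''$. Take the weights $a_e$ from Lemma 2, and divide each equally among these subjects. By (b), the resulting weights satisfy
$$\sum_lw_l=1,\qquad\sum_l|w_l|\le2,\qquad\sum_lw_l^2\le C/\nu.$$
They have $S=0$ in Lemma 3, and hence $T\le Ch^s\le C\delta$. Moreover, since $\|X_l-X_i\|\le2$, (11) gives
$$\|(z_l-z_i)^{\otimes a}-(X_l-X_i)^{\otimes a}\|\le C\delta\qquad(l\in J,\ 1\le a\le\ell). \tag{12}$$
So (4) is feasible, with slack in each inequality, for some $C_3=C_3(d,s,K)$.

Now take any weights satisfying (4). By (11) and (A3), their donors have $|U_l-U_i|\le Ch$. By (4) and (12), these weights have $T\le C\delta$. Lemma 3, event (e) and (8) then give
$$\Big|\sum_lw_lW_{lj}-X_{ij}\Big|\le C\delta+C\sigma\sqrt{\Lambda/\nu}\le C\eta t+Ct/\sqrt{C_2}.$$
Because $C$ does not depend on $\eta$ or $C_2$, this is at most $t/2$ for small $\eta$ and large $C_2$. This completes the induction. After the last round, $t/2<C_1r_n$.

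*Running time.* There are $O(\log n)$ rounds. The matrix $L$ is found by trying $O(n^k)$ sets of rows and solving a linear program for each row of $L$. The dictionary has at most $n^C$ elements. Problem (3) is a semidefinite program that is needed only to accuracy $t^2\ge n^{-C}$, and (4) is a second-order cone problem. The solutions exhibited above for $L$ and for (4) have inverse-polynomial slack, so approximate solution suffices there too. ∎

### Proof of Theorem 2

We reduce estimation to independent tests of fair bits, in the usual way [21, Chapter 2]. The Bayes error $e$ for one bit is at least $\frac14\exp(-\mathrm{KL})$, where KL is the Kullback–Leibler divergence between the two laws [21, Lemma 2.6]. It is also at least half the probability that no value depending on the bit is recorded. For independent tests, the probability of deciding every bit correctly is at most $\prod(1-e)$. We also use $1-q\ge e^{-2q}$.

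*Unknown functions.* Reveal all the $U_i$. For each coordinate of $u$, let $\lfloor p/(2d)\rfloor$ of the functions $f_j$ equal that coordinate. This ensures (A3) and leaves at least $p/2$ other covariates.

Partition $[0,1]^d$ into cubes $Q$ of side $h$. Let $\psi_Q$ be a rescaled copy of a fixed smooth function, with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube of side $h/2$. For the other covariates, put
$$f_j=\tau\sum_Qb_{Qj}\psi_Q,\qquad\tau=c_1h^s,$$
with independent fair bits $b_{Qj}$. Assumption (A2) holds for a small $c_1=c_1(d,s)\le1$.

Put $a=d/(2s+d)$ and $D=(16/a)^{1/d}$. For a parameter $\lambda$, choose
$$h_0=\min\big[1,\max\{(\sigma^2\lambda/N)^{1/(2s+d)},(\lambda/N)^{1/d}\}\big],\qquad h=1/\lceil D/h_0\rceil.$$
Then $nh^d\ge(2D)^{-d}\min(n,\lambda)$.

Call $Q$ good if it contains at most $2nh^d$ latent points and its central cube contains at least $nh^d/2^{d+1}$. Suppose that $n$ and $\lambda$ exceed a constant $\lambda_0(d,s)$. By Chebyshev's inequality, each cube is good with probability at least $3/4$. By Markov's inequality, at least half of the cubes are good with probability at least $1/2$.

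Given the latent points, the tests for the bits are independent. For a good cube, the two bounds on the Bayes error give
$$e\ge\tfrac14\exp\{-4Nh^d\min(1,\tau^2/\sigma^2)\}\ge\tfrac14e^{-a\lambda/4}, \tag{13}$$
where the minimum is $1$ if $\sigma=0$.

Take $\lambda=\Lambda$ and suppose that $B\ge\log n$. Since $\sigma\le1$, we have $h^{-d}\ge\max\{1,(N/\Lambda)^a\}$. Therefore
$$h^{-d}p\ge\max\{p,(nB/\Lambda)^a\}\ge\tfrac12(np)^{a/2}.$$
The last inequality uses the first term when $p\ge n$, and $\Lambda\le2B$ when $p<n$. If half the cubes are good, they carry at least $h^{-d}p/4$ bits. By (13), all of these are decided correctly with probability at most $\exp\{-(np)^{a/4}/32\}\le1/2$. An estimate with $\|\tilde X-X\|_\infty<\tau/2$ would decide them all. So the largest error is at least $ch_0^s$ with probability at least $1/4$.

If instead $\lambda$ is a large constant, then (13) gives $e\ge c$. In the perturbed covariates, each entry belonging to the central part of a good cube has Bayes squared error at least $e\tau^2/4$. When half the cubes are good, these entries form a fixed fraction of the matrix. Hence the mean squared error is at least $ch_0^{2s}$. This proves (i) and (ii) for the second and third terms of (2).

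*Known functions.* Let the $f_j$ run cyclically through the coordinates of $u$, so that (A2) and (A3) hold. Let $1/\tau$ be an even integer and let $b_i$ be the parity of $\lfloor U_{i1}/\tau\rfloor$. Reveal $U_{i1}-\tau b_i$ and the other coordinates of $U_i$. The $b_i$ remain independent fair bits, and each shifts at least $p/(2d)$ entries of $X_i$ by $\tau$.

For $\sigma>0$, choose $\tau$ between one quarter and one half of $\min(1,\sigma\sqrt{\lambda/B})$. The divergence for one bit is at most $B\tau^2/(2\sigma^2)\le\lambda/8$. Taking $\lambda=1$ gives the first term in (ii).

With $\lambda=\log n$, all $n$ bits are decided correctly with probability at most $\exp(-n^{7/8}/4)$. This gives the first term in (i) when $p\le n$, since then $\Lambda\le2\log n$. When $p>n$, we have $B>N$, and the first term of (2) is bounded by the second after both are truncated at one. Choosing the construction for the largest term proves (i) and (ii).

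Finally, take $\tau=1/2$ and $B\le\frac14\log n$. A record is empty with probability at least $e^{-2B}\ge n^{-1/2}$. All the bits are therefore decided correctly with probability at most $\exp(-\sqrt n/2)$, which proves (iii). ∎

### Proof of Theorem 3

Taking a coordinate vector in (A6) gives $\phi^2\le|\mathcal I|$. Hence $\lambda_n\le1$, and so $r_n\le1$. Write $\hat\Sigma=\hat X^\top\hat X/n$ and
$$\hat X^\top(Y-\hat X\beta)=X^\top\varepsilon+(\hat X-X)^\top\varepsilon+\hat X^\top(X-\hat X)\beta.$$
By sub-Gaussian tail bounds and Chebyshev's inequality, with probability at least $1-1/n$,
$$\|X^\top\varepsilon/n\|_\infty+\|X^\top X/n-\Sigma\|_\infty\le C\sqrt{\Lambda/n},\qquad\frac1n\sum_i|\varepsilon_i|\le C.$$
On this event and that of Theorem 1, a large $C_4$ gives
$$\|\hat X^\top(Y-\hat X\beta)/n\|_\infty\le\lambda_n/2,\qquad\|\hat\Sigma-\Sigma\|_\infty\le\lambda_n.$$
No independence between $\hat X$ and $\varepsilon$ is needed here.

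The rest is the standard lasso argument [18]. For $v=\hat\beta-\beta$, optimality in (5) gives
$$v^\top\hat\Sigma v\le3\lambda_n\|v_{\mathcal I}\|_1-\lambda_n\|v_{\mathcal I^c}\|_1.$$
Hence $\|v_{\mathcal I^c}\|_1\le3\|v_{\mathcal I}\|_1$, and (A6) yields
$$3\lambda_n\|v_{\mathcal I}\|_1\ge v^\top\hat\Sigma v\ge\Big(\frac{\phi^2}{|\mathcal I|}-16\lambda_n\Big)\|v_{\mathcal I}\|_1^2\ge\frac{\phi^2}{2|\mathcal I|}\|v_{\mathcal I}\|_1^2.$$
It follows that $\|v\|_1\le4\|v_{\mathcal I}\|_1\le24|\mathcal I|\lambda_n/\phi^2$. ∎
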